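# Almost-Linear Expected-Runtime Bounds Are Undecidable for Bivariate Recurrences with Restarts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider how far automated expected-runtime analysis can be extended beyond the separable bivariate recurrences of Chatterjee, Fu and Murhekar (CAV 2017). We study recurrences with non-negative constant coefficients whose two variables interact only in the base case, which restarts the recursion. Our main result concerns

$$T(n,m)=1+\sum_{j=0}^{512}p_j\,T\Big(n,\Big\lfloor\frac{m-j}{64}\Big\rfloor\Big)\quad(m\ge2),\qquad T(n,1)=1+8\,T(n-1,n-1),$$

with $T(n,m)=0$ for $m\le0$. No algorithm can tell from the rational probabilities $p_j$ whether $T(n,n)$ is sublinear or infinitely often exponential. Hence linear and almost-linear bounds are undecidable for this family. If the divisor and offsets are also inputs, "sublinear" can be replaced by $O(n^\epsilon)$ for any fixed $\epsilon>0$. This gap is optimal for such recurrences: growth $n^{o(1)}$ can be distinguished algorithmically from exponential growth, although doing so is NP-hard when the restart coefficient is an input.

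## 1 Introduction

*Recurrences for expected runtime.* The expected runtime of a randomized algorithm is usually bounded by writing down a recurrence and estimating its solution. Chatterjee, Fu and Murhekar [5] automated the second step. Their sound linear-time procedure infers bounds $O(\log n)$, $O(n)$ and $O(n\log n)$, and finds the optimal order for the recurrences of several textbook algorithms.

*Separability.* With two variables, their method requires the recurrence to be *separable*. One variable $m$ drives the recursion, while the other variable $n$ only contributes a factor to the cost. The solution is then a product of two univariate functions. They propose recurrences with interacting variables as a direction for future work. We show that a very weak interaction can already rule out any complete method, however slow.

*Analysis problem.* We consider the interaction found in a nested loop. The recursive equation leaves $n$ unchanged. When $m$ reaches $1$, the base equation decrements $n$ and restarts $m$. Our main family describes the following program, in which $J\in\{0,\dots,512\}$ is sampled afresh in each iteration.

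```
run(n):
    m := n
    while m > 1:  m := floor((m - J) / 64)
    if m = 1:     call run(n - 1) eight times
```

The program text is fixed. Only the distribution of $J$ is given as input.

*Challenges.* The usual means of encoding a computation are absent. The loop has no control states and never tests a digit or a residue of $m$. The recurrence has no maximum, minimum or negative coefficient, so each inner step only averages earlier values. Moreover, the encoded computation must change the order of growth, and not just a constant.

*Our contributions.*

1. *Undecidability.* For the program above, no algorithm distinguishes sublinear expected runtime from expected runtime that is exponential for infinitely many $n$ (Theorem 1). Logarithmic bounds are undecidable for a variant with a different cost and restart rule (Corollary 1).
2. *A wider gap.* When the divisor and offsets are inputs, the same holds with $O(n^\epsilon)$ in place of sublinear, for each $\epsilon>0$ (Theorem 2).
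3. *Optimality.* For any divisor and restart coefficient, growth $n^{o(1)}$ can be distinguished from exponential growth. With the coefficient as an input, this task is NP-hard (Theorems 3 and 4).

*Novelty and technical contribution.* We show that the carries of one randomized division can simulate products of matrices. The state is stored in the probabilities that the loop exits at $1$, taken over a few consecutive starting values. The restart then multiplies these probabilities over long intervals, which turns an arbitrarily small excess into exponential growth.

## 2 Recurrence Relations

### 2.1 Restart Recurrences

A *restart recurrence* $G=(b,a,J)$ consists of an integer $b\ge2$, a rational $a>0$, and a random variable $J$ on the non-negative integers. We require that $J$ takes finitely many values, at least two, with rational probabilities $p_j=\Pr[J=j]$. Numbers are written in binary. The solution is defined by $T(n,m)=0$ for $m\le0$ and, for $n\ge1$, by

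$$T(n,m)=1+\sum_jp_j\,T\big(n,\lfloor(m-j)/b\rfloor\big)\qquad(m\ge2),\tag{1}$$

$$T(n,1)=1+a\,T(n-1,n-1).\tag{2}$$

We write $S(n)=T(n,n)$. We call $G$ *exponential* if $S(n)\ge2^{\gamma n}$ for some $\gamma>0$ and infinitely many $n$.

Let $\varphi(m)$ be the probability that the inner loop, started at $m$, exits at $1$. Thus $\varphi(m)=0$ for $m\le0$, $\varphi(1)=1$, and

$$\varphi(m)=\sum_jp_j\,\varphi(\lfloor(m-j)/b\rfloor)\qquad(m\ge2).$$

Let $\tau(m)$ be the solution of (1) when (2) is replaced by $T(n,1)=1$. Induction on $m$, followed by unrolling in $n$, gives the following.

**Proposition 1.** For $n,m\ge1$ we have $1\le\tau(m)\le1+\log_bm$ and $T(n,m)=\tau(m)+a\varphi(m)S(n-1)$. Consequently,

$$S(n)=\sum_{i=1}^n\tau(i)\prod_{l=i+1}^na\varphi(l).\tag{3}$$

*Remark 1.* Equation (1) goes beyond the grammar of [5] in two ways. Its coefficients are arbitrary probabilities. Its arguments, for $b$ a power of two, are compositions of the operations $m-1$, $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$, which [5] uses singly. With the separable base equation $T(n,1)=1$ these changes are harmless, since the solution is always $\tau(m)=O(\log m)$. The difficulty appears only when (2) is added.

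### 2.2 Motivating Example

*Example 1 (Uniform offset).* Let $b=64$ and $a=8$. Let $J$ be a uniform real number in $[0,512]$, rounded to the nearest integer.

From $2\le m<640$ the loop can reach $1$ only in a single step, which has probability at most $1/8$. For $m\ge640$, the value $\varphi(m)$ is an average of values at smaller arguments that are at least $2$. Hence $8\varphi(m)\le1$ for all $m\ge2$, and (3) gives $S(n)=O(n\log n)$. The hard instances of Theorem 1 are arbitrarily small perturbations of this distribution. ∎

## 3 Expected-Runtime Analysis

Our lower bounds apply to a very weak form of analysis. An *analyzer* is an algorithm with the following behaviour.

- *Input:* a restart recurrence $G$ from a specified family.
- *Output:* "yes" or "fail". The analyzer may also run forever.
- *Soundness:* it never outputs "yes" on an exponential recurrence.

Any sound procedure for proving a subexponential bound on $S$ is an analyzer. We ask whether an analyzer can accept all recurrences of very slow growth.

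Working on the diagonal loses nothing here. If $S(n)=O(n)$, then $T(n,m)=O(n+\log m)$ by Proposition 1. So our results also cover the bivariate bound $O(n\log m)$ used in [5].

## 4 The Reduction

*Main ideas.* We take $a$ to be an integer $L$ and study $\psi=1-L\varphi$. By (3), long intervals with $\psi<0$ cause growth, and long intervals with $\psi>0$ cause decay. The reduction has three steps.

1. We express a reachability problem as a sign question for matrix products.
2. We choose $J$ so that appending certain base-$b$ digits to $q$ applies these matrices to the vector $(\psi(q),\dots,\psi(q-L))$. One further digit tests the sign.
3. We arrange that every other choice of digit leads to positive values of $\psi$.

Proofs omitted from this section are in Appendices A and B.

### 4.1 Register Systems

**Definition 1.** A *register system* consists of:

- maps $g_1,\dots,g_k$ of $\mathbb Z^2$, with $k\ge1$, each applying an integer affine map to each coordinate separately;
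- a start point $z_*\in\mathbb Z^2$ and a polynomial $P\in\mathbb Z[x,y]$;
- a set $\mathcal M$ of monomials $x^iy^j$ with $i,j\le4$, closed under taking divisors, that contains $1$ and all monomials of $P^2$;
- a $5\times5$ product set $\Gamma\subset\mathbb Z^2$ from which no zero of $P$ is reachable.

Reachability means applying zero or more of the maps. The system is *solvable* if a zero of $P$ is reachable from $z_*$. We put $d=|\mathcal M|+1$ and $L=d+1$.

*Example 2 (Post correspondence).* Given five pairs $(U_i,V_i)$ of binary words, it is undecidable whether $U_{i_1}\cdots U_{i_t}=V_{i_1}\cdots V_{i_t}$ for some nonempty index sequence (Neary [16]). Let $\mathrm{val}$ denote the binary value of a word, and put

$$g_i(x,y)=\big(2^{|U_i|}x+\mathrm{val}(U_i),\;2^{|V_i|}y+\mathrm{val}(V_i)\big),\qquad P=x-y.$$

Starting from $(1,1)$, the registers hold the two concatenations, each with a leading $1$. So with $z_*=g_\iota(1,1)$, the system is solvable exactly when there is a solution with first index $\iota$.

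Let $\mathcal M$ consist of the six monomials of degree at most two. The maps preserve the condition $x<0\le y$, so we may take $\Gamma=\{-5,\dots,-1\}\times\{0,\dots,4\}$. Here $k=5$ and $L=8$. ∎

**Lemma 1 (Linearization).** From a register system one can compute a basis $s_1,\dots,s_d$ of $\mathbb Q^d$, rational matrices $M_1,\dots,M_k$, linear forms $\mu$ and $\mathrm{out}$, and an integer $R\ge1$ with the following properties. Let $\mathcal S_t$ be the set of all vectors $M_{i_t}\cdots M_{i_1}s_h$.

1. We have $\|M_i\|_\infty\le1$, and $\mu(s)=1$ for all $t$ and $s\in\mathcal S_t$.
2. If a zero of $P$ is reachable from $z_*$ in $t$ steps, then $\mathrm{out}(s)=-R^{-t}$ for some $s\in\mathcal S_t$.
3. If the system is unsolvable, then $\mathrm{out}(s)\ge R^{-t}$ for all $t$ and $s\in\mathcal S_t$.

### 4.2 From Register Systems to Recurrences

Fix a register system and integers $b\ge B\ge(k+1)(L+2)+1$. We construct $J$ with values in $\{0,\dots,bL\}$.

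*Rows and windows.* *Row* $q$ is the set $\{bq,\dots,bq+b-1\}$. The *window* at $q$ is the vector $Y(q)=(\psi(q-h))_{h=0}^L$, where $\psi=1-L\varphi$. For $q\ge1$ and a digit $0\le r<b$, the recurrence for $\varphi$ gives

$$\psi(bq+r)=w_r\cdot Y(q),\qquad w_{r,h}=\Pr[\,r+b(h-1)<J\le r+bh\,].\tag{4}$$

Each $w_r$ is a probability vector. Define

$$\theta_r=\frac{\min(r,B-1)+\frac12}{B},\qquad w_r^0=\frac1L(\theta_r,1,\dots,1,1-\theta_r),\qquad\omega=\frac1{4BL}.$$

For $b=B=64$ and $L=8$, the vectors $w_r^0$ are the weights of Example 1. Although all weights come from one distribution, the first $B$ vectors can be perturbed independently.

**Lemma 2 (Prescribing the weights).** Let $e_0,\dots,e_{b-1}\in\mathbb Q^{L+1}$ each have entry sum zero and satisfy $\|e_r\|_1\le\omega$. Suppose $e_r=e_{B-1}$ for $r\ge B$. Then one can compute a distribution on $\{0,\dots,bL\}$, taking at most $BL+1$ values, for which $w_r=w_r^0+e_r$ for every $r$. All its weights $w_{r,h}$ are at least $\omega$.

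*Encoding of states.* For $m<b$ we have $\psi(m)=1$, except that $\psi(1)=1-L$. Let $y^{(h)}$ be the all-ones vector $\mathbf 1$ with entry $h$ replaced by $1-L$. Then

$$Y(h+1)=y^{(h)}\quad(0\le h\le L),\qquad Y(q)=\mathbf1\quad(L+2\le q<b).$$

Define linear maps $E:\mathbb Q^d\to\mathbb Q^{L+1}$ and $D:\mathbb Q^{L+1}\to\mathbb Q^d$ by

$$Es_h=y^{(h)}\quad(1\le h\le d),\qquad Dy=\frac1L\sum_{h=1}^d(y_0-y_h)\,s_h.$$

Since $d=L-1$, direct substitution gives

$$DE=\mathrm{id},\qquad D\mathbf1=0,\qquad w_r^0\cdot Es=0\quad\text{for all }r,s.\tag{5}$$

Thus the unperturbed weights erase an encoded state, and only the perturbation acts on it.

*Layout of digits.* For $1\le i\le k+1$, let $r_i=i(L+2)-1$, and call $\{r_i-L,\dots,r_i\}$ *block* $i$. All other digits are *separators*. There is a separator between any two blocks. The digit $0$ and all digits $r\ge B-1$ are separators.

**Definition 2 (The distribution).** For rationals $\sigma,\eta\in(0,1]$, define linear forms

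$$f_r(s)=\begin{cases}\eta\,(EM_is)_h&\text{if }r=r_i-h\text{ with }i\le k\text{ and }0\le h\le L,\\ \eta\,\mathrm{out}(s)&\text{if }r\text{ is in block }k+1,\\ \sigma\,\mu(s)&\text{if }r\text{ is a separator.}\end{cases}$$

Define $e_r$ by $e_r\cdot y=f_r(Dy)$. Its entry sum is zero by (5). Let $\Lambda\ge1$ be a rational bound on $\|Es\|_\infty$ and $|\mathrm{out}(s)|$ over all $s$ with $\|s\|_\infty\le\max_h\|s_h\|_\infty$. Choose first $\sigma$ and then $\eta$ so small that

$$\|e_r\|_1\le\omega\ \text{ for all }r,\qquad\eta\Lambda\le\omega\sigma/2.\tag{6}$$

Let $J$ have the distribution given by Lemma 2, and put $\kappa=\omega\eta/R<1$.

The constants $\sigma,\eta,\kappa$ do not depend on $b$. For fixed $k$, $\mathcal M$ and $b$, the construction is linear algebra in fixed dimension and takes polynomial time.

*Active positions.* The *level* of $q\ge1$ is $\lfloor\log_bq\rfloor$. Put

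$$Q_0=\{2,\dots,L\},\qquad Q_{t+1}=\{bq+r_i: q\in Q_t,\ 1\le i\le k\}.$$

The members of $Q_t$ have level $t$ and are called *active*. All other positive integers are *passive*.

**Lemma 3 (Simulation).**

1. For each $q\in Q_t$ there is $s\in\mathcal S_t$ with $Y(q)=\eta^tEs$ and $\psi(bq+r)=\eta^tf_r(s)$ for all $r$. Every $s\in\mathcal S_t$ occurs in this way.
2. If $q\in Q_t$, then $\psi\ge-\eta^t$ on row $q$, and the sum of $\psi$ over that row is non-negative.
3. If the system is unsolvable and $q$ is passive of level $t$, then $\psi\ge\kappa^{t+1}$ on row $q$.

A bound on one row persists on a fixed fraction of every larger scale.

**Lemma 4 (Spreading).** Suppose $\psi$ takes values in a real interval $I$ on row $q\ge1$. Then for each $u\ge1$, it takes values in $I$ on a final segment of $[qb^u,(q+1)b^u)$. This segment is a union of rows and has at least $b^u/2$ elements.

**Proposition 2.** Let $G=(b,L,J)$, with $J$ as in Definition 2.

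1. If a zero of $P$ is reachable from $z_*$ in $t$ steps, then $G$ is exponential and $\limsup_m L\varphi(m)\ge1+\eta^{t+1}R^{-t}$.
2. If the system is unsolvable, then $\limsup_m L\varphi(m)\le1$ and
$$S(n)=O(n^\alpha\log n),\qquad\text{where }\alpha=\frac{\ln(1/\kappa)}{\ln(b/\kappa)}<1.$$

### 4.3 Undecidability

**Theorem 1.** Consider restart recurrences with $b=64$, $a=8$ and $J\le512$. No analyzer outputs "yes" on all those with $S(n)=o(n)$. In particular, both $S(n)=O(n)$ and $S(n)=O(n\log n)$ are undecidable for this family. This remains true if the distribution must lie in a prescribed neighbourhood of the one in Example 1.

*Proof.* Given five pairs of words, apply Definition 2 with $b=B=64$ to the five systems of Example 2, one for each first index. If the Post instance has no solution, all five recurrences have $S(n)=o(n)$ by Proposition 2. Otherwise one of them is exponential.

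An analyzer as in the statement would accept all five exactly when there is no solution. The unsolvable instances would then be recursively enumerable. So are the solvable ones, which contradicts [16].

For the last claim, shrink $\sigma$ and $\eta$. The proof of Lemma 2 shows that each $p_j$ differs from its value in Example 1 by at most $2\max_r\|e_r\|_1$. ∎

**Theorem 2.** Fix $\epsilon>0$. Consider restart recurrences in which $a=8$, $b$ is a power of two, and $J$ takes at most $513$ values. No analyzer outputs "yes" on all those with $S(n)=O(n^\epsilon)$.

*Proof.* We may assume that $\epsilon$ is rational. Repeat the previous proof with $B=64$. For each system compute $\kappa$, and then a power of two $b\ge64$ with $(b/\kappa)^\epsilon>1/\kappa$. This gives $\alpha<\epsilon$. ∎

The logarithmic bound of [5] is handled by a variant. It uses the cost $1/m$, which belongs to their grammar.

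**Corollary 1.** Let $b=64$ and $J\le512$. Replace the cost $1$ in (1) by $1/m$, and replace (2) by
$$T(n,1)=1+8\,T(\lfloor n/64\rfloor,\lfloor n/64\rfloor).$$
For this family it is undecidable whether $T(n,n)=O(\log n)$.

## 5 Optimality of the Gap

We now show that $O(n^\epsilon)$ in Theorem 2 cannot be replaced by $n^{o(1)}$. The proofs are in Appendix C. For an arbitrary restart recurrence, put
$$\lambda=a\cdot\limsup_{m\to\infty}\varphi(m).$$

**Theorem 3.** Given $G$, the number $\lambda$ can be computed to any precision. Moreover:

1. If $\lambda<1$, then $S(n)=O(\log n)$.
2. If $\lambda=1$, there is $\gamma>0$ such that $S(n)\ge n^\gamma$ infinitely often and $S(n)\le\exp(O(n^{1-\gamma}))$.
3. If $\lambda>1$, then $G$ is exponential.

So we may approximate $\lambda$ until it is separated from $1$, and answer "yes" if $\lambda<1$. This analyzer accepts every restart recurrence with $S(n)=n^{o(1)}$. It has no polynomial-time counterpart unless $\mathrm P=\mathrm{NP}$.

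**Theorem 4.** Under the promise that $S(n)=O(\log n)$ or $G$ is exponential, it is decidable whether $G$ is exponential. This problem is NP-hard already for $b=128$ and $J\le1408$, with $a$ and the probabilities as input.

## 6 Related Work

Our starting point is the analysis of Chatterjee, Fu and Murhekar [5]. Sun et al. [18] later automated tail bounds for probabilistic recurrences. For univariate divide-and-conquer recurrences, Akra and Bazzi [1] determine the order of growth. Drmota and Szpankowski [7] and Hwang, Janson and Tsai [10] describe the periodic fluctuations. The periodic limit in our proof of Theorem 3 is of this familiar kind.

Complete methods exist for some single randomized loops. Giesl, Giesl and Hark [9] compute expected runtimes for constant additive updates. Meyer and Giesl [14] decide finiteness of the expected runtime for two commuting diagonalizable linear updates. In the other direction, Kaminski and Katoen [11] prove hardness results for a Turing-complete probabilistic language. Celaya and Ruskey [4] prove undecidability for a recurrence that uses its own values as arguments.

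The closest lower bounds we know concern matrix products. Blondel and Tsitsiklis [3] show that their boundedness is undecidable. Krenn and Shallit [12] prove that growth bounds are undecidable for $k$-regular sequences, and Chistikov et al. [6] prove the same for big-O comparison of weighted automata. In those models the input supplies an arbitrary matrix for each letter or digit. Here it supplies one probability distribution, and the same equation holds for every residue of $m$.

Several ingredients are classical. Encoding Post's problem by matrices goes back to Paterson [17]. Squaring to turn an equality into a threshold is standard for probabilistic automata; see [2]. Hiding a signed matrix in a small perturbation of a uniform stochastic matrix is due to Turakainen [19]. Windows as in (4) are the usual matrix description of subdivision schemes [15]. Our additions are the realization of the matrices by one offset distribution, the control of all other positions by separators, and the amplification through restarts.

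## 7 Conclusion

One non-separable base equation, added to a recursion that is otherwise always logarithmic, makes almost-linear bounds undecidable. Every sound tool for restart recurrences must fail to prove any subexponential bound on some instance whose growth is $O(n^\epsilon)$.

Our results do not settle whether the algorithm of [5] is complete on its own grammar. Our construction also needs a divisor large enough to hold the blocks, and we do not know whether Theorem 1 has an analogue for $b=2$. Finally, $S(n)=O(\log n)$ is semi-decidable for restart recurrences by Theorem 3, and we leave its decidability open.

## A Proofs for the Construction

**Proof of Lemma 1.** Let $\nu(z)\in\mathbb Z^{\mathcal M}$ list the values at $z$ of the monomials in $\mathcal M$. Since $\mathcal M$ is closed under taking divisors, $\nu(g_i(z))=A_i\nu(z)$ for integer matrices $A_i$. Put
$$R=\max_i\|A_i\|_\infty\ge1,\qquad M_i=\mathrm{diag}(1,A_i/R).$$
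Let $\mu$ be the first coordinate. Let $\mathrm{out}$ be the linear form with $\mathrm{out}(\xi,\nu(z))=2P(z)^2-1$ for all $\xi$ and $z$.

A polynomial of degree at most four in each variable that vanishes on $\Gamma$ is zero. Hence $\nu(\Gamma)$ spans $\mathbb Q^{\mathcal M}$. Put $z_1=z_*$ and choose $z_2,\dots,z_{d-1}\in\Gamma$ so that the vectors $\nu(z_h)$ form a basis. Define
$$s_h=(1,\nu(z_h))\quad(h<d),\qquad s_d=(1,2\nu(z_*)).$$
If $\sum_hc_hs_h=0$, then $c_2=\dots=c_{d-1}=0$ and $c_1+2c_d=c_1+c_d=0$. So the $s_h$ form a basis.

Every member of $\mathcal S_t$ has the form $(1,cR^{-t}\nu(z))$, where $c\in\{1,2\}$ and $z$ is reachable from $\{z_*\}\cup\Gamma$. Every point reachable from $z_*$ in $t$ steps occurs with $c=1$. The three claims follow, because $2P(z)^2-1$ equals $-1$ at a zero of $P$ and is at least $1$ at every other integer point. ∎

**Proof of Lemma 2.** We specify the distribution function $C$. Put $C(j)=0$ for $j<0$, $C(j)=1$ for $j\ge bL$, and
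$$C(r+bh)=\frac{h+\theta_r}{L}+\sum_{i=0}^he_{r,i}\qquad(0\le r<b,\ 0\le h<L).$$
Let $p_j=C(j)-C(j-1)$. If $j\bmod b\ge B$, then $p_j=0$.

Consider the other $BL+1$ indices in $[0,bL]$. Without the perturbation, $p_j$ would be $1/(2BL)$ at the two endpoints and $1/(BL)$ elsewhere. The perturbation changes it by at most $2\max_r\|e_r\|_1\le1/(2BL)$. Hence $p_j\ge0$.

Finally, $w_{r,h}=C(r+bh)-C(r+b(h-1))=w^0_{r,h}+e_{r,h}$, where the case $h=L$ uses that $e_r$ has sum zero. This is at least $1/(2BL)-\omega=\omega$. In particular, $J$ takes at least two values. ∎

**Proof of Lemma 3.** *Part 1.* By (5), $w_r\cdot Es=f_r(s)$ for all $s$. So if $Y(q)=\eta^tEs$, then (4) gives $\psi(bq+r)=\eta^tf_r(s)$. Reading off the blocks, we obtain

$$Y(bq+r_i)=\eta^{t+1}EM_is\quad(i\le k),\qquad Y(bq+r_{k+1})=\eta^{t+1}\mathrm{out}(s)\,\mathbf1.\tag{7}$$

The claim follows by induction, starting from $Y(h+1)=Es_h$ for $1\le h\le d$.

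*Part 2.* On row $q$, separators have value $\eta^t\sigma$. Block digits have absolute value at most $\eta^{t+1}\Lambda\le\eta^t\omega\sigma/2$. This gives $\psi\ge-\eta^t$. There are fewer than $B$ block digits, so the row sum is at least $\eta^t\sigma(1-B\omega/2)\ge0$.

*Part 3.* We use induction on $t$. At level $0$, the passive windows are $y^{(0)}$, $y^{(L)}$ and $\mathbf1$. Their products with $w_r$ are
$$1-\theta_r-Le_{r,0},\qquad\theta_r-Le_{r,L},\qquad1.$$
Each is at least $1/(2B)-L\omega=1/(4B)\ge\kappa$.

Now let $q$ be passive of level $t\ge1$. The positions $q-L,\dots,q$ are at least $2$, and they lie in one row or in two consecutive rows. Split them into parts accordingly. We show that each nonempty part contributes at least $\kappa^{t+1}$ to $w_r\cdot Y(q)$. Let the part lie in row $q'$. Then $q'=0$, or $q'$ has level $t'<t$. There are three cases.

- *The index $q'$ is zero or passive.* All values in the part are at least $\kappa^t$. The part contributes at least $\omega\kappa^t\ge\kappa^{t+1}$.
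- *The index $q'$ is active, and the part contains a separator.* That separator has weight at least $\omega$, and all weights sum to one. By (6), the part contributes at least
$$\eta^{t'}(\omega\sigma-\eta\Lambda)\ge\eta^{t'}\omega\sigma/2\ge\eta^{t'+1}\ge\kappa^{t+1}.$$
- *The index $q'$ is active, and the part contains no separator.* If the window met two rows, one part would contain the digit $0$ and the other the digit $b-1$, both separators. So the part is the whole window, and $t'=t-1$. It consists of $L+1$ consecutive non-separators, and is therefore a block. Since $q$ is passive, it is block $k+1$. By (7) and Lemma 1, it contributes $\eta^t\mathrm{out}(s)\ge\eta^tR^{-(t-1)}\ge\kappa^{t+1}$. ∎

**Proof of Lemma 4.** Suppose $\psi\in I$ on the integers of $[A,A')$, where $A\ge1$. By (4), $\psi\in I$ on the integers of $[b(A+L),bA')$. Starting from row $q$, we obtain $\psi\in I$ on $[A_u,(q+1)b^u)$, where
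$$A_u=qb^u+L\sum_{i=1}^{u-1}b^i\le\Big(q+\frac L{b-1}\Big)b^u\le\Big(q+\frac12\Big)b^u.$$
Both endpoints are multiples of $b$. ∎

## B Proofs for the Runtime Bounds

**Proof of Proposition 2.** *Part 1.* Put $\delta=\eta^{t+1}R^{-t}$. By Lemmas 1 and 3 and equation (7), some $q_0$ has $Y(q_0)=-\delta\mathbf1$. So $\psi=-\delta$ on row $q_0$.

By Lemma 4, for each $u\ge1$ we have $L\varphi=1+\delta$ on at least $b^u/2$ consecutive integers ending at
$$n_u=(q_0+1)b^u-1.$$
This gives the claim on the limit superior. By (3), $S(n_u)\ge(1+\delta)^{b^u/2}$, so $G$ is exponential.

*Part 2.* Lemma 3 and $\eta<1$ give $\liminf\psi\ge0$, which is the first claim. The lemma also shows that $\psi$ has non-negative sum over every row of index at least $1$.

Let $b^{N-1}\le n<b^N$. Put $u=\lceil\alpha N\rceil$ and $H=b^u$. Then $1\le u\le N$ and $H\le b^2n^\alpha$. By the definition of $\alpha$,
$$\kappa^{N-u}H=\kappa^N(b/\kappa)^u\ge1.$$

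Fix $1\le i\le n$, and consider a *cell* $[qH,(q+1)H)$ contained in $\{i+1,\dots,n\}$. Its index satisfies $1\le q<b^{N-u}$, so $q$ has level at most $N-u-1$. Suppose $q$ is passive. By Lemmas 3 and 4, $\psi\ge\kappa^{N-u}$ on a union of rows covering at least half of the cell. The remaining rows have non-negative sums. Hence the sum of $\psi$ over the cell is at least $1/2$.

Among any $L$ consecutive positive integers, at least one is passive. Indeed, the active integers are the $L-1$ numbers $2,\dots,L$, together with isolated numbers larger than $b$. The set $\{i+1,\dots,n\}$ contains at least $(n-i)/H-2$ consecutive cells. At least $(n-i)/(LH)-2$ of them have passive index.

The rest of this set consists of complete rows and at most $2b$ further integers. Since $\psi\ge-L$ everywhere,
$$\sum_{l=i+1}^n\psi(l)\ge\frac{n-i}{2LH}-1-2bL.$$
Now use $0\le L\varphi(l)=1-\psi(l)\le e^{-\psi(l)}$ in (3). This gives
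$$S(n)\le(1+\log_bn)\,e^{1+2bL}\sum_{v\ge0}e^{-v/(2LH)}=O(H\log n)=O(n^\alpha\log n).\qquad∎$$

**Proof of Corollary 1.** Use the distributions from the proof of Theorem 1. As in Proposition 1, the diagonal $S'$ of the modified recurrence satisfies
$$S'(n)=\tau'(n)+(1-\psi(n))\,S'(\lfloor n/64\rfloor),\qquad S'(0)=0.$$
Here $\tau'(n)$ is the expected cost before any restart. We have $0<\tau'(n)\le2$, because successive values $m\ge2$ of the inner loop shrink by a factor of at least $64$.

Suppose the system is unsolvable. The numbers $\lfloor n/64^i\rfloor$ that are at least $64$ lie in rows of distinct levels. On a row of level $t$ we have $1-\psi\le1+\eta^t$. Therefore
$$S'(n)\le2(1+\log_{64}n)\prod_{t\ge0}(1+\eta^t)=O(\log n).$$

Suppose it is solvable, and take $q_0$, $\delta$ and $n_u$ from the previous proof. Then $n_0=q_0$ and $\lfloor n_u/64\rfloor=n_{u-1}$. Hence $S'(n_u)\ge(1+\delta)^uS'(q_0)$, which is not $O(\log n_u)$. Undecidability follows as in Theorem 1. ∎

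## C Proofs for Section 5

**Proof of Theorem 3.** Let $j_*$ be the largest value of $J$, and let $p_*=\max_jp_j<1$. For independent copies $J_1,J_2,\dots$ of $J$, put
$$X_t=\sum_{i=1}^tJ_ib^{-i},\qquad X=\lim_{t\to\infty}X_t.$$
Then $0\le X-X_t\le j_*b^{-t}$.

*Regularity of $X$.* Choose an integer $c$ with $b^c>j_*$. Condition on all variables except $J_c,J_{2c},\dots,J_{tc}$. By uniqueness of expansions in base $b^c$, distinct values of this tuple give values of $X$ at distance at least $b^{-ct}$. So a half-open interval of length $b^{-ct}$ has probability at most $p_*^t$.

It follows that the distribution function $F$ of $X$ is Hölder continuous, with a computable constant and a computable exponent $\rho\in(0,1)$. Moreover,

$$\sup_y\big|\Pr[X_t\le y]-F(y)\big|=O(b^{-t\rho})\tag{8}$$

with a computable constant. In particular, $F$ is computable.

*The periodic limit.* For $x>0$ define
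$$\Phi(x)=\sum_{t\in\mathbb Z}\big(F(xb^{-t}-1)-F(xb^{-t}-2)\big).$$
Only terms with $1\le xb^{-t}\le j_*+2$ can be nonzero. So $\Phi$ is computable and Hölder continuous on compact subsets of $(0,\infty)$, with computable constants. Since $\Phi(bx)=\Phi(x)$, its maximum is attained on $[1,b]$ and can be computed to any precision.

Let the inner update continue after the loop exits. The value $1$ then occurs at most once, since all later values are non-positive. After $t$ steps from $m$, the value is
$$\Big\lfloor b^{-t}\Big(m-\sum_{i=1}^tJ_ib^{i-1}\Big)\Big\rfloor,$$
which has the distribution of $\lfloor mb^{-t}-X_t\rfloor$. Hence
$$\varphi(m)=\sum_{t\ge0}\Pr[\,1\le mb^{-t}-X_t<2\,].$$
Let $m>j_*+2$. In both this sum and $\Phi(m)$, only boundedly many indices contribute, and they satisfy $t\ge1$ and $b^{-t}\le(j_*+2)/m$. By (8),
$$\varphi(m)=\Phi(m)+O(m^{-\rho}).$$

Let $x\in[1,b]$ maximize $\Phi$, and consider $n=\lfloor xb^u\rfloor$ as $u\to\infty$. Periodicity and Hölder continuity give

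$$a\varphi(l)\ge a\max\Phi-O\Big(\Big(\frac{n-l+1}{n}\Big)^{\rho}\Big)\qquad(n/2\le l\le n).\tag{9}$$

Therefore $\lambda=a\max\Phi$, which is computable to any precision.

*The three cases.* If $\lambda<1$, then $a\varphi(l)\le(1+\lambda)/2<1$ for large $l$. So (3) gives $S(n)=O(\log n)$.

If $\lambda>1$, then for the integers $n$ in (9), the last $\Omega(n)$ factors in (3) are at least $(1+\lambda)/2>1$. So $G$ is exponential.

If $\lambda=1$, put $\beta=\rho/(1+\rho)$. For the same $n$ and for $n-l\le n^\beta$, inequality (9) gives $a\varphi(l)\ge1-O(n^{-\beta})$. So each of the last $\lfloor n^\beta\rfloor$ summands of (3) is bounded below by a positive constant, and $S(n)=\Omega(n^\beta)$ along this sequence. Also $a\varphi(l)\le1+O(l^{-\rho})$ for all $l$, so (3) gives $S(n)\le\exp(O(n^{1-\rho}))$. Take $\gamma=\beta/2$. ∎

**Proof of Theorem 4.** By Theorem 3, the promise excludes $\lambda=1$. So approximating $\lambda$ decides the problem.

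For hardness we use the theorem of Manders and Adleman ([13]; see also [8, problem AN8]). Given positive integers $c_1,c_2,c_3$ in binary, it is NP-complete to decide whether $c_1x^2+c_2y=c_3$ has a solution in positive integers.

Take $P=c_1x^2+c_2y-c_3$ and $z_*=(1,1)$. Use the four maps that append a binary digit to one of the two registers. They reach exactly the pairs of positive integers. If a solution exists, it is reached within $t_0=2\lceil\log_2c_3\rceil$ steps. Let
$$\mathcal M=\{x^iy^j:i+2j\le4\},\qquad\Gamma=\{1,\dots,5\}\times\{c_3+1,\dots,c_3+5\}.$$
The polynomial $P$ is positive at every point reachable from $\Gamma$. We have $k=4$, $|\mathcal M|=9$ and $L=11$. So Definition 2 applies with $b=B=128$, and gives $J\le1408$.

Put $\delta=(\eta/R)^{t_0+1}$ and $a=11/(1+\delta/2)$. The recurrence $(128,a,J)$ is computable in polynomial time, and $\varphi$ does not depend on $a$. By Proposition 2, a solvable equation gives
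$$\lambda\ge\frac{1+\delta}{1+\delta/2}>1,$$
while an unsolvable one gives $\lambda\le1/(1+\delta/2)<1$. By Theorem 3, the recurrence is exponential in the first case and has $S(n)=O(\log n)$ in the second. ∎
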